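# Depth-Adaptive Refinement: The Price of Anytime ε-Net Trees for Continuous Action Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

A continuous-action tree search that may be stopped at any time has to refine its ε-nets as it runs. We ask what this costs, and whether it pays to keep the actions already tried. We study noiseless, full-width trees of depth $H$ over $[0,1]^d$ whose nodes meet a common net radius. The *price* of a refinement schedule is the worst ratio, as $\varepsilon\to0$, between the simulations it has spent and those needed when $\varepsilon$ is known in advance.

In the maximum norm, uniformly in $d$, the best price is $e^{\Theta(H)}$ if all nodes share one nested sequence of nets. It is $\Theta(H^{(\ln H)/2})$ if each node has its own nested sequence, with an exact formula for $d=1$. If actions may be retired, it is at most $e$ and tends to $e$ as $H\to\infty$. This last result also holds for the Euclidean norm when $d\le2$, and its upper bound holds for every norm. At depth one, we improve Niederreiter's upper and lower bounds for maximum-norm low-dispersion sequences in every dimension $d\ge2$.

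## 1 Introduction

Tree search over continuous actions replaces the action space at each node by a finite net. When the budget is known, the planner can choose the finest net it can afford. When the budget is unknown, it must pass through a sequence of nets, and a good net at one radius is rarely part of a good net at the next.

The paper *Dimension-Adaptive MCTS* (cited below as DA-MCTS) makes a specific choice of this sequence. For $\beta$-Hölder action values, it caches uniform grids with radii $\varepsilon_k=\varepsilon_1 2^{-(k-1)/(d+2\beta)}$ and shares them among all nodes. These grids grow by a bounded factor per level, whereas dyadic refinement grows by $2^d$. However, they are generally not nested, so a change of level drops old actions together with their subtrees. Progressive widening makes the opposite choice and keeps every action.

Which choice is better, and what is the best possible schedule? A rate in $\varepsilon$ cannot decide this, because the difference lies in a factor depending on $d$ and $H$. We determine the order of this factor in a model that isolates refinement from sampling noise and pruning. The analysis has two ingredients:

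1. A repair inequality: shrinking the radius of a net opens gaps, and one new action can fill only a little of them.
2. A moment inequality that multiplies along the levels of a tree and limits how long a simulation remains useful.

Our contributions are:

1. **Unrestricted schedules.** Staggered restarts achieve a price arbitrarily close to $e$, for every norm, dimension and depth. In the maximum norm, and in the Euclidean norm for $d\le2$, no reuse of earlier simulations improves on $e$ by more than $O(\log H/H)$.
2. **Nested schedules.** In the maximum norm, never retiring an action costs $\Theta(H^{(\ln H)/2})$. For $d=1$ we find the exact price at every depth.
3. **Low-dispersion sequences.** At depth one in the maximum norm, the price lies between $2-2/(d+2)$ and $e$. The earlier bounds known to us are $1+O(1/d)$ and $(1/\ln2)^d$.

## 2 Related Work

### 2.1 Tree Search in Continuous Spaces

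Progressive widening (Couëtoux et al., 2011; Auger et al., 2013) and hierarchical partitioning (Mao et al., 2020; Dam, 2025) enlarge a node's action set as its visits accumulate. These works and DA-MCTS study consistency or convergence rates under noise. We take the net hierarchy and the Hölder assumption from DA-MCTS, and use none of its theorems.

### 2.2 Restart Schedules

Doubling makes a fixed-budget algorithm interruptible at the cost of a factor 4 (Russell and Zilberstein, 1991). Our staggered restarts apply the round-robin exponential schedule of Zilberstein et al. (2003) to pieces of the root's action space. The constant $e$ is also the optimal randomized ratio in online bidding (Chrobak et al., 2008). The lower bounds in those models charge each run in full. Ours must allow successive trees to overlap arbitrarily.

### 2.3 Low-Dispersion Sequences

At depth one, our price is a normalization of the classical dispersion (covering radius) constant for sequences. For $d=1$ it equals $1/\ln2$, a result going back to de Bruijn and Erdős (1949). For $d\ge2$ in the maximum norm, the best earlier bounds we know are Niederreiter's (see Niederreiter, 1992, Chapter 6). In our notation they read

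$$\frac{d-1}{d\,(2^{1-1/d}-1)}\ \le\ \rho_{d,1}\ \le\ \frac1{(\ln2)^d}. \tag{1}$$

Greedy packing is within a factor 2 of the optimal radius (see Pronzato and Zhigljavsky, 2023), which gives only the bound $2^d$ on the price.

## 3 Setting

Consider a deterministic MDP with horizon $H$, discount $\gamma\in(0,1]$ and action space $\mathcal A=[0,1]^d$, equipped with a norm $\|\cdot\|$. One simulation evaluates one action sequence exactly.

**Assumption 1** (Hölder Continuity). *For some $L>0$ and $\beta\in(0,1]$, at every state and depth,*
$$|Q^\star(s,a)-Q^\star(s,a')|\le L\|a-a'\|^\beta .$$

### 3.1 Net Trees

An *$\varepsilon$-net* is a finite subset of $\mathcal A$ with a point within distance $\varepsilon$ of every action. A *tree* is a finite nonempty set $T\subset\mathcal A^H$. Its elements are its leaves, and their prefixes are its nodes. It is an *$\varepsilon$-tree* if the actions leaving each internal node form an $\varepsilon$-net. Let $V_T$ be the best return among its leaves.

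**Proposition 1** (Planning Error). *Under Assumption 1, every $\varepsilon$-tree satisfies $V^\star-V_T\le L\varepsilon^\beta\sum_{h<H}\gamma^h$. Conversely, take $\gamma=1$ and the maximum norm. For every tree with at most $(2\varepsilon)^{-dH}$ leaves, some MDP satisfying Assumption 1 has zero rewards throughout the tree and $V^\star\ge HL\varepsilon^\beta$.*

The converse applies to the tree that any deterministic planner builds when it observes only zero rewards. In that setting, the smallest $\varepsilon$-tree is therefore asymptotically minimax among deterministic planners that return a simulated sequence.

Let $N(\varepsilon)$ be the smallest size of an $\varepsilon$-net. Subdividing the cube gives $N(\varepsilon/m)\le m^dN(\varepsilon)$ for integers $m$. Hence $\varepsilon^dN(\varepsilon)$ converges as $\varepsilon\to0$ to its infimum $c_0>0$. For the maximum norm $c_0=2^{-d}$, and for the Euclidean plane $c_0=2/(3\sqrt3)$ (Kershner, 1939).

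We say that an $\varepsilon$-net or $\varepsilon$-tree has *resolution* $x=c_0\varepsilon^{-d}$. A net of resolution $x$ has at least $x$ points, and the smallest has $(1+o(1))x$. The smallest tree of resolution $x$ has $(1+o(1))x^H$ leaves.

### 3.2 Refinement Schedules

**Definition 1** (Schedule and Price). *A schedule consists of numbers $1=x_0<x_1<\cdots\to\infty$ and trees $T_k$ of resolution $x_k$, for $k\ge1$. For $x\in(x_{k-1},x_k]$, put $T(x)=T_k$ and $n(x)=|T_1\cup\dots\cup T_k|$. The price of the schedule is*
$$P=\limsup_{x\to\infty}\frac{n(x)}{x^H}=\limsup_{k\to\infty}\frac{|T_1\cup\dots\cup T_{k+1}|}{x_k^H}.$$

The last ratio describes an interruption just before $T_{k+1}$ is finished. Each leaf is paid for once, however often it is reused. The *birth* of a node $v$ is $b_v=\inf\{x: v\text{ is a node of }T(x)\}$.

We consider the infimum of the price over three classes.

| Infimum | Class | Meaning |
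|---|---|---|
| $\rho_{d,H}$ | all schedules | actions may be retired |
| $\rho^{\rm nest}_{d,H}$ | $T_k\subset T_{k+1}$ | every node is kept and refined |
| $\rho^{\rm shared}_{d,H}$ | $T_k=\mathcal N_k^H$ with $\mathcal N_k\subset\mathcal N_{k+1}$ | all nodes use the same nested nets |

At depth one the three infima coincide, since $T_k$ can be replaced by $T_1\cup\dots\cup T_k$. It follows that $\rho^{\rm shared}_{d,H}=(\rho_{d,1})^H$.

## 4 Depth-Adaptive Refinement

### 4.1 Overview

We use two schedules. Both adjust the refinement ratio to the depth as well as the dimension.

- **Staggered restarts** rebuild one part of the tree at a time.
- **Nested refinement** gives each new node a net slightly finer than currently required, with less slack at greater depth.

### 4.2 Staggered Restarts

**Algorithm 1.** Fix an integer $m\ge1$ and put $M=m^d$.

1. Split $\mathcal A$ into equal subcubes $C_0,\dots,C_{M-1}$. Put $x_j=e^{j/(MH)}$, and let $\varepsilon_j$ be the corresponding radius.
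2. For $j=1,2,\dots$, simulate the following block $B_j$. Its first action ranges over a smallest $\varepsilon_j$-net of $C_{j\bmod M}$. Each later action ranges over a smallest $\varepsilon_j$-net of $\mathcal A$.
3. On interruption, return the best sequence simulated.

Any $M$ consecutive blocks cover all subcubes, so $T_k=B_k\cup\dots\cup B_{k+M-1}$ has resolution $x_k$. The radius shrinks by $e^{-1/(dH)}$ per sweep.

### 4.3 Nested Refinement

The root uses a depth-one schedule. A node at depth $h\ge1$, born at resolution $b$, uses one of two rules.

- **Rule A (any norm).** Put $q_h=(h+1)^{1/h}$. When $x$ passes $bq_h^j$, for $j\ge0$, add a smallest net of resolution $bq_h^{j+1}$.
- **Rule B ($d=1$).** Put $r_h=\big(h/(1-2^{-h})\big)^{1/(h+1)}$. Start with the endpoints of $\lceil r_hb\rceil$ equal cells. When $x$ passes $2^jr_hb$, for $j\ge0$, bisect every cell.

By continuity, we set $q_0=e$ and $r_0=1/\ln2$.

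## 5 Theoretical Analysis

We begin with a single node and then pass to trees. All proofs are in the appendix.

### 5.1 Repairing a Net

Define $g(q)=1-(2-q^{1/d})_+^d$ for $q\ge1$, and $g(q)=0$ for $q<1$. Bernoulli's inequality gives $g(q)\le d(q^{1/d}-1)\le q-1$, so
$$g(q)\le\min(1,q-1)\qquad(q\ge1). \tag{2}$$

**Lemma 1** (Gaps Are Thin in Every Cube). *Use the maximum norm, and let $0<r\le R$. Suppose that the $R$-balls around a locally finite set $A$ cover $\mathbb R^d$. In any ball of radius $r$, the points at distance greater than $r$ from $A$ occupy a fraction at most $g((R/r)^d)$ of the volume.*

**Lemma 2** (Repair Inequality). *Let $A$ and $A'$ be nets of resolutions $x$ and $y$, where $x\le y$. Then*
$$y\le|A|+K\,(y/x-1)\,|A'\setminus A|, \tag{3}$$
*with $K=1$ for the maximum norm in any dimension, and $K=5$ for the Euclidean plane.*

Thus, if $A$ is optimal for its resolution, even a tiny refinement requires a number of new points proportional to $|A|$.

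### 5.2 Propagation Along the Tree

For $k\ge0$, put
$$J(k)=(k+1)\int_1^\infty g(q)\,q^{-k-2}\,dq,\qquad \lambda(k)=J(k)^{-1/(k+1)}\ge1.$$

**Lemma 3** (Births of Children). *In a nested schedule for the maximum norm, the children $c$ of an internal node born at $b$ satisfy*
$$\sum_c b_c^{-k-1}\ge\frac{k+1}{k}\,\lambda(k)\,b^{-k}\qquad\text{for every real }k>0.$$

For general schedules, use the time variable $t=H\ln x$. Let $\pi_t$ be the law of the leaf reached in $T(e^{t/H})$ by choosing a uniformly random child at each step. Put $\pi_t=0$ for $t\le0$. Every internal node has at least $e^{t/H}$ children, so $\pi_t(\ell)\le e^{-t}$.

**Lemma 4** (Limited Reuse). *Suppose that (3) holds, and put $\kappa=H\ln(1+1/K)$. For $u>0$ and $0<\Delta\le\kappa$,*
$$\sum_\ell\pi_u(\ell)\,\big(e^u\pi_{u-\Delta}(\ell)\big)^{\kappa/\Delta}\le1.$$

In a deep tree, then, a typical leaf in use at time $u$ previously had weight at most about $e^{-u}$. If it was born at time $s$, its accumulated weight is at most about $(u-s)e^{-u}\le e^{-s}/e$. This is the source of the constant $e$.

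### 5.3 The Price of Refinement

**Theorem 1** (A Lower Bound at Every Depth). *In the maximum norm, with $D=dH$,*
$$\rho_{d,H}\ \ge\ \rho_{D,1}\ \ge\ \Big(D\int_0^1\frac{z^{D-1}}{1+z}\,dz\Big)^{-1}\ \ge\ 2-\frac2{D+2}.$$

**Theorem 2** (Nested Schedules). *In the maximum norm,*
$$\frac1{\ln2}\prod_{h=1}^{H-1}\Big(\frac h{1-2^{-h}}\Big)^{\frac1{h+1}}\ \le\ \rho^{\rm nest}_{d,H}\ \le\ e\prod_{h=1}^{H-1}(h+1)^{\frac1h}.$$
*Hence $\rho^{\rm nest}_{d,H}=\Theta(H^{(\ln H)/2})$, with absolute constants. The lower bound is an equality for $d=1$. The upper bound holds for every norm.*

Taking $H=1$ here gives $(1/\ln2)^H\le\rho^{\rm shared}_{d,H}\le e^H$ in the maximum norm.

**Theorem 3** (Unrestricted Schedules). *For every norm, $\rho_{d,H}\le e$. If (3) holds and $\kappa=H\ln(1+1/K)>1$, then*
$$\rho_{d,H}\ \ge\ e\cdot\frac{\kappa-1}{\kappa+2e(1+\ln\kappa)}.$$
*In particular, $\rho_{d,H}=e-O(\log H/H)$ as $H\to\infty$ in the maximum norm, uniformly in $d$, and in the Euclidean norm for $d\le2$.*

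**Corollary 1** (Low-Dispersion Sequences). *For a sequence in $[0,1]^d$, let $\delta_n$ be the maximum-norm covering radius of its first $n$ points. Then*
$$\inf_{\rm sequences}\ \limsup_{n\to\infty}\,n^{1/d}\delta_n=\tfrac12\,\rho_{d,1}^{1/d}=\tfrac12+\Theta(1/d).$$
*Moreover $\rho_{2,1}\le\sqrt2/\ln2$. Together with Theorems 1 and 3, this strictly improves both sides of (1) for every $d\ge2$.*

**Remark 1** (Scope). For $H\ge2$, the lower bounds concern trees judged by one common radius. They do not cover planners that offset a coarser net at one depth by a finer net at another. The upper bound $e$ is relative to the fixed-budget minimax cost whenever the converse in Proposition 1 applies.

## 6 Numerical Comparison

The tables evaluate the formulas above. They are not experiments.

Table 1: Bounds on $\rho_{d,1}$ in the maximum norm, rounded outward.

| $d$ | Bounds (1) | This paper |
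|---|---|---|
| 2 | 1.20 to 2.09 | 1.62 to 2.05 |
| 3 | 1.13 to 3.01 | 1.72 to 2.72 |
| 10 | 1.03 to 39.1 | 1.90 to 2.72 |
| $\to\infty$ | 1 to $\infty$ | 2 to $e$ |

Table 2: Best price for $d=1$. The last column is the horizon used in the DA-MCTS experiments.

| Class | $H=2$ | $H=5$ | $H=10$ | $H=150$ |
|---|---|---|---|---|
| Shared nested nets | 2.08 | 6.25 | 39.1 | $7.5\times10^{23}$ |
| Nested | 2.04 | 5.15 | 17.6 | $2.9\times10^{5}$ |
| Unrestricted | $\le2.05$ | $\le e$ | $\le e$ | $\le e$ |

In this model, retiring actions is necessary for a price bounded in $H$, which supports the non-nested grids of DA-MCTS. The refinement ratio must also depend on depth. Since $|T_{k+1}|\ge x_{k+1}^H$, using the DA-MCTS radii as the levels of a whole-tree schedule has price at least $2^{dH/(d+2\beta)}$.

## 7 Conclusion and Future Work

For noiseless net trees with a common radius in the maximum norm, the price of anytime refinement is exponential in depth with shared nested nets, quasi-polynomial with per-node nested nets, and asymptotically $e$ when actions may be retired.

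Two cases remain open. At depth one, we locate the high-dimensional price only between $2-o(1)$ and $e$. For the Euclidean norm with $d\ge3$, we prove the upper bounds only. Inequality (3) with any finite $K$ would give the limit $e$ there too.

## References

- Auger, D., Couëtoux, A., Teytaud, O. (2013). Continuous upper confidence trees with polynomial exploration – consistency. *ECML PKDD*.
- de Bruijn, N. G., Erdős, P. (1949). Sequences of points on a circle. *Indagationes Mathematicae* 11.
- Chrobak, M., Kenyon, C., Noga, J., Young, N. E. (2008). Incremental medians via online bidding. *Algorithmica* 50.
- Couëtoux, A., Hoock, J.-B., Sokolovska, N., Teytaud, O., Bonnard, N. (2011). Continuous upper confidence trees. *LION*.
- DA-MCTS. *Dimension-Adaptive MCTS: Optimal Sample Complexity for Continuous Action Planning.* Manuscript.
- Dam, T. (2025). Power mean estimation in stochastic continuous Monte Carlo tree search. Also arXiv:2609.06489.
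- Kershner, R. (1939). The number of circles covering a set. *American Journal of Mathematics* 61.
- Mao, W., Zhang, K., Xie, Q., Başar, T. (2020). POLY-HOOT: Monte-Carlo planning in continuous space MDPs with non-asymptotic analysis. *NeurIPS*.
- Niederreiter, H. (1992). *Random Number Generation and Quasi-Monte Carlo Methods.* SIAM.
- Pronzato, L., Zhigljavsky, A. (2023). Quasi-uniform designs with optimal and near-optimal uniformity constant. *Journal of Approximation Theory* 294.
- Russell, S., Zilberstein, S. (1991). Composing real-time systems. *IJCAI*.
- Zilberstein, S., Charpillet, F., Chassaing, P. (2003). Optimal sequencing of contract algorithms. *Annals of Mathematics and Artificial Intelligence* 39.

## Appendix A: Proof of Proposition 1

At each node, follow a child within $\varepsilon$ of an optimal action. The loss at depth $h$ is at most $\gamma^hL\varepsilon^\beta$, which proves the first claim.

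For the converse, scale so that $L=1$. Put $U=0$ at the leaves. At an internal node $v$ whose children $c$ are reached by actions $a_c$, put
$$f_v(a)=\min_c\{U(c)+\|a-a_c\|^\beta\},\qquad U(v)=\max_af_v(a).$$
We claim that a node of height $j\ge1$ with $n_v$ leaves below it satisfies
$$n_v\,\big(2(U(v)/j)^{1/\beta}\big)^{dj}\ge1.$$
The balls of radius $R_c=(U(v)-U(c))^{1/\beta}$ around the actions $a_c$ with $U(c)\le U(v)$ cover $\mathcal A$. Summing over these children, induction and the AM–GM inequality give
$$1\le\sum_c(2R_c)^d\le\sum_cn_c(2R_c)^d\Big(2\big(\tfrac{U(c)}{j-1}\big)^{1/\beta}\Big)^{d(j-1)}\le n_v\big(2(U(v)/j)^{1/\beta}\big)^{dj}.$$
The factor involving $j-1$ is read as 1 when $j=1$. At the root, the claim gives $U\ge H\varepsilon^\beta$.

Now put $V(\text{root})=U(\text{root})$, and define downward
$$Q(v,a)=\min\{V(v),f_v(a)\},\qquad V(c)=Q(v,a_c)\le U(c).$$
Let action $a_c$ pay zero and lead to $c$. Let every other action pay $Q(v,a)$ and lead to an absorbing state with zero rewards. Then $\max_aQ(v,a)=V(v)$, and $V=0$ at the leaves. Hence $Q=Q^\star$. It satisfies Assumption 1 because $\|a-a'\|^\beta$ is a metric. ∎

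## Appendix B: Repairing a Net

**Proof of Lemma 1.** Translate so that the ball is $B=[-r,r]^d$. Put $\delta=R-r$. If $\delta\ge r$, the bound equals 1, so assume $\delta<r$.

For $a\in A$, choose $\sigma(a)\in\{-1,1\}^d$ with $\sigma_i(a)a_i\ge0$ for all $i$. Every $z\in B$ has $\sigma_i(a)(z_i-a_i)\le r$. Therefore, for $z\in B$ and $r'\ge r$,
$$\|z-a\|\le r'\iff\sigma_i(a)(a_i-z_i)\le r'\ \text{ for all }i. \tag{4}$$

Order the finitely many points of $A$ within $R$ of $B$. For $z\in B^-=[-(r-\delta),r-\delta]^d$, let $a(z)$ be the first one within $R$ of $z$, and put
$$\Phi(z)=z+\delta\,\sigma(a(z)).$$
Then $\Phi(z)\in B$, and (4) gives $\|\Phi(z)-a(z)\|\le r$.

The map $\Phi$ is injective. Suppose that $\Phi(z)=\Phi(z')$, and write $a=a(z)$ and $a'=a(z')$. Then $z'-z=\delta(\sigma(a)-\sigma(a'))$, so $\sigma_i(a)(z_i'-z_i)\ge0$ for all $i$. By (4), $a$ is within $R$ of $z'$. Symmetrically, $a'$ is within $R$ of $z$. The ordering forces $a=a'$, and hence $z=z'$.

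An injective piecewise translation preserves volume. So the points of $B$ within $r$ of $A$ have volume at least $\operatorname{vol}(B^-)=(2-R/r)^d\operatorname{vol}(B)$. ∎

We apply Lemma 1 on the torus $\mathbb R^d/\mathbb Z^d$. A net of $\mathcal A$ lifts to a periodic covering of $\mathbb R^d$, and projection to the torus does not increase volume. Call a ball whose radius corresponds to resolution $y$ a *$y$-ball*. We obtain the following fact.

**(G)** A $y$-ball has volume at most $1/y$. If $A$ has resolution $x\le y$, the part of any $y$-ball not covered by the $y$-balls around $A$ has volume at most $g(y/x)/y$.

**Proof of Lemma 2.** In the maximum norm, whatever the $y$-balls around $A$ leave uncovered is covered by those around $A'\setminus A$. By (G),
$$1\le\frac{|A|}y+|A'\setminus A|\,\frac{g(y/x)}y.$$
Now apply (2).

In the Euclidean plane, we adapt the standard triangle-counting proof of Kershner's bound. Let $\varepsilon\ge\varepsilon'$ be the two radii. Reflect both nets repeatedly in the sides of the square. This gives coverings of the plane with a period cell of area 4.

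Take a periodic Delaunay triangulation of the reflected $A$. Counting angles shows that it has at most $8|A|$ triangles per period. Each has circumradius $R\le\varepsilon$ and area at most $(3\sqrt3/4)R^2$.

Call a triangle *large* if $R>\varepsilon'$. Its circumcentre is then within $\varepsilon'$ of a reflected point of $A'\setminus A$, and the whole triangle is within $2\varepsilon$ of that point. So the large triangles have total area $S\le16\pi\varepsilon^2|A'\setminus A|$ per period.

Multiplying the area of a large triangle by $(\varepsilon'/\varepsilon)^2$ makes it at most $(3\sqrt3/4)\varepsilon'^2$. Hence
$$4\le6\sqrt3\,\varepsilon'^2|A|+(1-\varepsilon'^2/\varepsilon^2)\,S.$$
Dividing by $6\sqrt3\,\varepsilon'^2$ gives (3) with the constant $8\pi/(3\sqrt3)<5$. ∎

## Appendix C: Lower Bounds in Theorems 1 and 2

**Proof of Lemma 3.** Let $m_0$ be the number of children born at $b$. Fix $y>b$. Assign each point of the torus to the earliest-born child in $T(y)$ whose $y$-ball contains it, breaking ties by a fixed order.

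If $b_c>b$, the children born strictly before $c$ are those present in $T(b_c)$. They form a net of resolution $b_c$. Therefore (G) gives
$$y\le m_0+\sum_{c:\,b_c>b}g(y/b_c).$$
Write $\lambda=\lambda(k)$, and integrate against $(k+1)y^{-k-2}\,dy$ over $y>\lambda b$. Extending the integrals in the sum to all $y>0$, we obtain
$$\frac{k+1}k(\lambda b)^{-k}\le m_0(\lambda b)^{-k-1}+J(k)\sum_{c:\,b_c>b}b_c^{-k-1}=\lambda^{-k-1}\sum_cb_c^{-k-1}.$$
Multiply by $\lambda^{k+1}$. ∎

**Lower bound in Theorem 2.** Take a nested schedule of finite price $P$. For $z>0$, put $Z_h=\sum_vb_v^{-h-z}$, summed over all nodes of depth $h$. Then $Z_0=1$. Applying Lemma 3 with $k=h+z$ at each depth and telescoping gives
$$Z_H\ge\frac{H+z}z\prod_{h=0}^{H-1}\lambda(h+z).$$
On the other hand, $n(x)$ counts the leaves born before $x$, so
$$\frac z{H+z}Z_H=z\int_1^\infty\frac{n(x)}{x^H}\,x^{-z-1}\,dx.$$
The upper limit of the right side as $z\downarrow0$ is at most $P$. Since $\lambda$ is continuous,
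$$P\ge\prod_{h=0}^{H-1}\lambda(h). \tag{5}$$
By (2) and integration by parts, $J(k)\le\int_1^2q^{-k-1}dq$. This equals $(1-2^{-k})/k$ for $k>0$ and $\ln2$ for $k=0$. Thus $\lambda(h)\ge r_h$, as required.

For $h\ge1$, both $\ln r_h$ and $\ln q_h$ equal $(\ln h)/h+O(\ln(h+1)/h^2)$. So the logarithm of each product in Theorem 2 is $\frac12\ln^2H+O(1)$. ∎

**Proof of Theorem 1.** In the maximum norm, the leaves of an $\varepsilon$-tree form an $\varepsilon$-net of $[0,1]^D$, of resolution $(2\varepsilon)^{-D}=x^H$. Hence $\rho_{d,H}\ge\rho_{D,1}$.

Apply (5) at depth one in dimension $D$ to get $\rho_{D,1}\ge1/J(0)$. The substitution $z=2q^{-1/D}-1$ gives
$$J(0)=1-D\int_0^1\frac{z^D}{1+z}\,dz=D\int_0^1\frac{z^{D-1}}{1+z}\,dz.$$
Finally, $1/(1+z)\le1-z/2$ on $[0,1]$, so $J(0)\le(D+2)/(2D+2)$. ∎

## Appendix D: Lower Bound in Theorem 3

**Proof of Lemma 4.** We may assume $u>\Delta$. Put
$$x=e^{(u-\Delta)/H},\qquad y=e^{u/H},\qquad q=y/x,\qquad\theta=\kappa/\Delta\ge1,$$
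so that $q^\theta=1+1/K$. Consider an internal node common to $T(x)$ and $T(y)$, with action sets $A$ and $A'$ respectively. Put $w=y/|A|\le q$. We claim that
$$\frac{|A\cap A'|}{|A'|}\,w^\theta\le1. \tag{6}$$
This is clear if $w\le1$ or $A\cap A'=\emptyset$. Otherwise, convexity of $w\mapsto w^\theta$ on $[1,q]$, followed by (3), gives
$$w^\theta\le1+\frac{w-1}{K(q-1)}\le1+\frac{|A'\setminus A|}{|A|}\le\frac{|A'|}{|A\cap A'|}.$$

Only leaves common to both trees contribute to the sum in the lemma. Each contributes the product of $w^\theta/|A'|$ over its $H$ ancestors. Sum from the deepest level upward, using (6) at each node. ∎

**Lower bound in Theorem 3.** Take a schedule of finite price $P$, and put $\delta=2\ln\kappa/\kappa$.

*Step 1: few leaves are exceptional.* For $u>0$ and $0<\Delta\le\kappa$, define
$$\xi_{u,\Delta}(\ell)=\Delta^{-1}\ln\max\{1,\ e^u\pi_{u-\Delta}(\ell)\}.$$
Since $\pi_t\le e^{-t}$, this lies in $[0,1]$. Lemma 4 and Markov's inequality give $\pi_u(\xi_{u,\Delta}>z)\le e^{-\kappa z}$ for $z\ge0$. Hence
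$$R_u(\ell)=\int_0^\kappa(\xi_{u,\Delta}(\ell)-\delta)_+\,d\Delta$$
has mean at most $e^{-\kappa\delta}=\kappa^{-2}$ under $\pi_u$. Call $\ell$ *ordinary at time $u$* if $R_u(\ell)\le1/\kappa$. The ordinary leaves have $\pi_u$-mass at least $1-1/\kappa$.

*Step 2: one leaf carries little weight.* Fix a leaf $\ell$ with birth time $s=H\ln b_\ell$, and put $F(u)=\int_s^u\pi_t(\ell)\,dt$. Suppose that $\ell$ is ordinary at time $u=s+a$, where $0<a\le\kappa$. Convexity gives $e^{\xi\Delta}\le1+\xi e^\Delta$ for $\xi\in[0,1]$. Therefore
$$
\begin{aligned}
e^sF(u)&=e^{-a}\int_0^ae^u\pi_{u-\Delta}(\ell)\,d\Delta\\
&\le ae^{-a}+\int_0^ae^{\Delta-a}\,\xi_{u,\Delta}(\ell)\,d\Delta\\
&\le\frac1e+\delta+\frac1\kappa .
\end{aligned}
$$
By continuity, the same bound holds at the supremum of these ordinary times. So their total contribution to $\int\pi_u(\ell)\,du$ is at most $e^{-s}(1/e+\delta+1/\kappa)$. Times after $s+\kappa$ contribute at most $e^{-s-\kappa}\le e^{-s}/\kappa$. Thus
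$$\int_0^\infty\pi_u(\ell)\,\mathbf 1\{\ell\text{ ordinary at }u\}\,du\le e^{-s}\Big(\frac1e+\delta+\frac2\kappa\Big). \tag{7}$$

*Step 3: sum over leaves.* Write $s_\ell$ for the birth time of $\ell$. Integrate the conclusion of Step 1 over $u\in(0,W)$ and apply (7):
$$\Big(1-\frac1\kappa\Big)W\le\Big(\frac1e+\delta+\frac2\kappa\Big)\sum_{\ell:\,s_\ell<W}e^{-s_\ell}.$$
As $W\to\infty$,
$$\sum_{\ell:\,s_\ell<W}e^{-s_\ell}=e^{-W}n(e^{W/H})+\int_0^We^{-t}n(e^{t/H})\,dt\le(P+o(1))\,W.$$
Hence $P\ge(1-1/\kappa)/(1/e+\delta+2/\kappa)$, which is the stated bound. Lemma 2 supplies (3) in the listed cases, since the two norms agree for $d=1$. ∎

## Appendix E: Upper Bounds and Corollary 1

**Upper bound in Theorem 3.** In Algorithm 1,
$$|B_j|=N(m\varepsilon_j)\,N(\varepsilon_j)^{H-1}\sim e^{j/M}/M.$$
The price is therefore at most
$$\lim_{k\to\infty}e^{-k/M}\sum_{j\le k+M}|B_j|=\frac e{M(1-e^{-1/M})}.$$
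This tends to $e$ as $m\to\infty$. ∎

**Upper bounds in Theorem 2.** We have just shown that $\rho_{d,1}\le e=q_0$.

For $d=1$, the de Bruijn–Erdős construction gives $\rho_{1,1}\le1/\ln2=r_0$. Indeed, the nested sets $\{\log_2j\bmod1:1\le j<2m\}$ have $m$ points. Their circular gaps are $\log_2(1+1/j)\le1/(m\ln2)$, for $m\le j<2m$. After adding the endpoint 1, they have resolution $m\ln2$.

Let $n_h(x)$ count the depth-$h$ nodes of $T(x)$. Fix $P_1>\rho_{d,1}$ and a depth-one schedule of smaller price, with counting function $\bar n$. List its points in order of birth, and give the root the first $\max\{\bar n(x),\lceil P_1x\rceil\}$ of them. Then $n_1(x)\sim P_1x$.

Use Rule A or Rule B at every other internal node. In Rule A, replace any repeated point by an arbitrary new one. This defines a nested schedule. A node of depth $h$ born at $b$ has $O(x)$ children at resolution $x>b$, uniformly in $b$. As $b\to\infty$, uniformly in $x>b$, the number of children is $(1+o(1))\,b\,\phi(x/b)$, where
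$$\phi(y)=\sum_{j\ge0}w_j\mathbf 1\{y>y_j\}.$$
For Rule A, $(y_j,w_j)=(q_h^j,q_h^{j+1})$. For Rule B, $(y_0,w_0)=(1,r_h)$ and $y_{j+1}=w_{j+1}=2^jr_h$.

Suppose that $n_h(x)\sim P_hx^h$, where $h\ge1$. The measures $x^{-h}\sum_v\delta_{b_v/x}$, over depth-$h$ nodes with $b_v<x$, then converge weakly to $P_h\,hs^{h-1}ds$ on $[0,1]$. The function $s\phi(1/s)$ is bounded and continuous almost everywhere. Nodes born before any fixed resolution contribute only $O(x)$ children. It follows that $n_{h+1}(x)\sim P_{h+1}x^{h+1}$, with
$$\frac{P_{h+1}}{P_h}=h\int_0^1s^h\phi(1/s)\,ds=\frac h{h+1}\sum_jw_jy_j^{-h-1}.$$
For Rules A and B, this ratio equals respectively
$$\frac h{h+1}\cdot\frac{q_h}{1-q_h^{-h}}=q_h,\qquad\frac h{h+1}\Big(r_h+\frac{r_h^{-h}}{1-2^{-h}}\Big)=r_h.$$
The price of the schedule is $P_H$. Letting $P_1\downarrow\rho_{d,1}$ proves the general upper bound and the equality for $d=1$. ∎

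**Proof of Corollary 1.** Given a depth-one schedule of price $P$, list its points in order of birth. For $P'>P$ and large $n$, the first $n$ points contain a net of resolution $n/P'$. So $\limsup n(2\delta_n)^d\le P$.

Conversely, given a sequence with $\delta_n\to0$, let $T(x)$ be its shortest prefix of resolution $x$. If this prefix has $n\ge2$ points, then $x>(2\delta_{n-1})^{-d}$. So the price is at most $\limsup n(2\delta_n)^d$. This proves the identity, and $4/3\le\rho_{d,1}\le e$ gives the asymptotic form.

Theorems 1 and 2 give
$$\rho_{2,1}\le\rho_{1,2}\le\rho^{\rm nest}_{1,2}=\sqrt2/\ln2<(\ln2)^{-2}.$$
For $d\ge3$, we have $e<3<(\ln2)^{-d}$. Finally, for $d\ge2$ the lower bound in (1) is below $1.21$, while that of Theorem 1 is at least $3/2$. ∎
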